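# Sharp Generalization Rates and an Overfitting Threshold for Matching After Learning to Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract.** MALTS (Parikh, Rudin and Volfovsky, 2022) learns a distance metric for causal matching by minimizing a soft nearest-neighbor loss with a Frobenius penalty of weight $c$. We determine how well it generalizes from $n$ units with $p$ covariates. For the pairwise loss of the original analysis, we prove the bound $\sqrt{\min(p,1+c^{-2})/n}$ and show that the learned diagonal metric attains it. For the normalized objective that MALTS minimizes, we find the worst-case uniform deviation up to powers of $\log n$, for every dimension and norm bound. This yields a sharp threshold for the penalty. When $p\ge0.78\log n$, the training objective generalizes for every distribution if $c$ is above $c^*\approx2.363(\log n)^{-3/2}$, and it can fit pure noise if $c$ is below $c^*$.

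## 1. Introduction

Matching estimates treatment effects by comparing treated and control units with similar covariates. Its conclusions are easy to inspect, but they depend on how similarity is measured. Matching After Learning to Stretch (MALTS) learns a stretch matrix $M$ on a training set and then matches in the distance $\|M(x-x')\|_2$. A large stretch gives tight matched groups, but it also lets the metric fit accidents of the training set. We ask how much stretching a sample can support.

The main theorem of Parikh et al. (2022, Theorem 4) bounds the gap between the empirical and population values of a pairwise loss. The bound involves the $\gamma$-covering number $K$ of the covariate space, which is exponential in $p$ for small $\gamma$. The theorem leaves two problems.

First, its statement allows any $\gamma$, and $K=1$ would give the rate $n^{-1/2}$ regardless of the dimension and the penalty. The supporting argument (their Theorem 2) holds the learned metric fixed when it applies McDiarmid's inequality. We show that the conclusion with $K=1$ is false, and we find the correct rate.

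Second, MALTS does not minimize the pairwise loss. Its objective has normalized weights, and the original analysis relates the two only by a one-sided inequality with a factor exponential in $1/c$. We analyze the objective directly. Table 1 summarizes the results.

**Table 1.** Results for $\|x\|_2\le1$ and $|y|\le1$. The exponent $\Lambda$ is explicit, and $\kappa\approx1.118$.

| Quantity | Result | Sharpness |
|---|---|---|
| Pairwise gap of the learned metric | $\min\{1,\sqrt{\min(p,1+c^{-2})/n}\}$ | up to constants (diagonal $M$) |
| Objective gap, uniformly over $\Vert M\Vert_F\le R$ | $\min\{1,\sqrt{e^{\Lambda(R,p)}/n}\}$ | up to powers of $\log n$ |
| Critical penalty, $p\ge0.78\log n$ | $2(\kappa/\log n)^{3/2}$ | up to $1+o(1)$ |
| Critical penalty, $\log\log n\ll p\ll\log n$ | $2e\,p^{-3/2}n^{-1/p}$ | up to $1+o(1)$ |

Section 3 defines $\Lambda$ and relates it to the estimation of conditional average treatment effects (CATEs). Section 4 recalls MALTS. Section 5 states the generalization theorems and proves the threshold. The remaining proofs are in Appendix A.

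## 2. Related work

The analysis of Parikh et al. follows the robustness approach of Xu and Mannor (2012) and Bellet and Habrard (2015). Rademacher bounds for metric learning avoid covering the covariate space (Cao et al., 2016; Verma and Branson, 2015), and Kozdoba and Mannor (2021) give dimension-free bounds for nonlinear metrics. For a loss that is Lipschitz in the *squared* distance, Verma and Branson obtain the order $\sup\|M^\top M\|_F/\sqrt n$, which is $R^2/\sqrt n$ on our class. The MALTS loss is not of that type.

The $R/\sqrt n$ half of our pairwise upper bound is a routine vector contraction (compare Maurer, 2016). The new parts are the lower bound for the learned metric itself and the norm-free bound $\sqrt{p/n}$, which holds although a full metric has order $p^2$ parameters. For the latter we write a radial kernel as an average of ridge functions, as in turning bands and kernel slicing (Matheron, 1973; Hertrich, 2024).

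Pairwise bounds do not cover normalized weights. Conn and Li (2017) prove an oracle property for Nadaraya–Watson regression with a bandwidth matrix chosen by $K$-fold cross-validation. Lanners et al. (2023) build the matching metric from the variable importances of a fitted model. Biroli and Mézard (2024) and Zavatone-Veth and Pehlevan (2024) describe phase transitions of kernel smoothers when $p\asymp\log n$, for prescribed kernels and particular data models. Our threshold concerns a learned metric and the worst case over all distributions.

Our geometric tool is the maximum diversity of a metric space (Leinster and Roff, 2021). Meckes (2022, Corollary 4.1) bounds the magnitude of a convex body, and hence its maximum diversity, by $\exp(CV_1^{2/3})$, where $V_1$ is the first intrinsic volume. The power $2/3$ in Lemma 1 is therefore his. The lemma adds, for ellipsoids, the sharp constant and the dependence on dimension, which a sharp threshold requires.

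## 3. Learning-to-Match Framework

A unit has covariates $x\in\mathbb R^p$, an outcome $y$ and a treatment $t\in\{0,1\}$. We assume $\|x\|_2\le1$ and $|y|\le1$. We condition on the treatment labels, so arm $t$ consists of $n_t\ge2$ independent draws from the law $P_t$ of $(X,Y)$ given $T=t$. For $M\in\mathbb R^{p\times p}$, put
$$d_M(x,x')=\|M(x-x')\|_2,\qquad k_M=e^{-d_M}.$$
Given points $x_1,\dots,x_N$, write $k_{il}=k_M(x_i,x_l)$, $Q_i=\sum_lk_{il}$ and $W_{il}=k_{il}/Q_i$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $n_0$ is a sufficiently large absolute constant.

### 3.1 Diversity of a Stretch and Treatment Effect Estimation

If $k_{il}$ were the indicator that $i$ and $l$ belong to the same group, then $\sum_i1/Q_i$ would count the groups. We thus regard this sum as the effective number of matched groups. To describe its largest value, let
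$$I(s)=-\log\Big(s\sqrt{1-s^2/4}\Big)\quad(0<s\le\sqrt2),\qquad I(s)=0\quad(\sqrt2<s\le\infty).$$
Let $s_*\approx0.692$ be the unique maximizer of $s^2I(s)$. Set $I_*=I(s_*)\approx0.432$ and $\kappa=3(s_*^2I_*/4)^{1/3}\approx1.118$.

**Definition 1 (Stretch Exponent).** For $R>0$, let
$$q=\min\Big\{p,\frac{\kappa R^{2/3}}{3I_*}\Big\},\qquad \Lambda(R,p)=\min_{s>0}\Big\{\frac{Rs}{\sqrt q}+qI(s)\Big\}.$$

When the second term attains the minimum defining $q$, we have $\Lambda=\kappa R^{2/3}$ (Lemma 6).

**Lemma 1 (Diversity Bound).** *Let $\Lambda=\Lambda(R,p)$.*

*(a) If $\|M\|_F\le R$, then $\sum_i1/Q_i\le e^\Lambda$ for any finite list of points in the unit ball.*

*(b) There are a diagonal $M$ with $\|M\|_F=R$ and a distribution on the unit ball such that independent draws satisfy $\mathbb E\,k_M(X,X')\lesssim(1+\Lambda)^2e^{-\Lambda}$.*

Part (a) gives a CATE bound with no assumption on the sizes of the matched groups. Under ignorability the CATE is $\tau=\mu_1-\mu_0$, where $\mu_t(x)=\mathbb E[Y\mid X=x,T=t]$. Let $\hat\mu_t(x)$ be the average of the outcomes in arm $t$ of an estimation sample, with weights proportional to $k_M(x,x_l)$. Put $\hat\tau=\hat\mu_1-\hat\mu_0$.

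**Theorem 2 (CATE Bound for Smooth Distance Metrics).** *Fix $M$ with $\|M\|_F\le R$, for instance by conditioning on a separate training set. Suppose that, for $t=0,1$, we have $\mathbb P(T=t\mid X)\ge\eta>0$ and $|\mu_t(x)-\mu_t(x')|\le\delta(d_M(x,x'))$, with $\delta$ concave and nondecreasing. Then, for a new unit $X$,*
$$\mathbb E|\hat\tau(X)-\tau(X)|\le2\,\delta\Big(\Lambda(R,p)+\log\frac1\eta\Big)+3\sum_t\sqrt{\frac{e^{\Lambda(R,p)}}{\eta\,n_t}}.$$

## 4. Matching After Learning to Stretch (MALTS)

For one arm with $n$ training units, define
$$\hat y_i=\sum_{l=1}^nW_{il}y_l,\qquad\Delta_n(M)=\frac1n\sum_{i=1}^n|y_i-\hat y_i|.$$
As in Equations (4) and (5) of Parikh et al., MALTS returns
$$\widehat M\in\operatorname*{arg\,min}_M\Big\{c\|M\|_F+\Delta^{(0)}_{n_0'}(M)+\Delta^{(1)}_{n_1'}(M)\Big\},\tag{1}$$
where superscripts indicate the arm and $n_t'$ is its number of training units. The minimum is over all matrices (*full MALTS*) or over diagonal matrices (*diagonal MALTS*, used in their experiments). Their Equation (3) also describes a leave-one-out form, in which unit $i$ is omitted from $\hat y_i$. We write $\Delta_n^-$ for this form, with the remaining weights renormalized.

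If the data are bounded by $\mathbf C_x$ and $\mathbf C_y$ instead of $1$, replace $R$ by $\mathbf C_xR$ and $c$ by $c/(\mathbf C_x\mathbf C_y)$, and multiply all losses by $\mathbf C_y$.

## 5. Generalization of MALTS

**Empirical and population losses.** Within an arm, let $(X,Y)$ and $(X',Y')$ be independent units. The pairwise losses are
$$L_{emp}(M)=\frac1{n^2}\sum_{i,l}k_{il}|y_i-y_l|,\qquad L_{pop}(M)=\mathbb E\big[k_M(X,X')|Y-Y'|\big].$$
The population version of the objective is
$$\Delta(M)=\mathbb E\left|Y-\frac{\mathbb E[k_M(X,X')Y'\mid X]}{\mathbb E[k_M(X,X')\mid X]}\right|.$$

**The learned stretch is bounded.** The value $\Delta_n(0)$ is a mean absolute deviation, so it is at most $1$. Comparing with $M=0$, as Parikh et al. do, gives
$$\|\widehat M\|_F\le2/c.\tag{2}$$
The uniform bounds below therefore apply to $\widehat M$ with $R=2/c$.

**Theorem 3 (Exact Rate for the Pairwise Loss).**

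*(a) For any arm with $n\ge2$ units and any $R\in(0,\infty]$, with probability at least $1-\alpha$,*
$$\sup_{\|M\|_F\le R}|L_{emp}(M)-L_{pop}(M)|\lesssim\sqrt{\frac{\min(p,1+R^2)+\log(1/\alpha)}n}.$$

*(b) Let both arms have $n\ge n_0$ units, and let $p\ge1$ and $c>0$. There are $P_0,P_1$ such that, with probability at least $1/2$, every solution of diagonal MALTS satisfies*
$$\big|L^{(1)}_{emp}(\widehat M)-L^{(1)}_{pop}(\widehat M)\big|\gtrsim\min\Big\{1,\sqrt{\frac{\min(p,1+c^{-2})}n}\Big\}.$$

Thus the pairwise gap of diagonal MALTS tends to zero in probability, uniformly over distributions, if and only if $\min(p,c^{-2})=o(n)$. By (2), part (b) also shows that the dependence on $n,p,R$ in (a) is optimal whenever the bound is nontrivial.

The normalized objective needs far more data.

**Theorem 4 (Rate for the MALTS Objective).** *Let $R>0$ and $\Lambda=\Lambda(R,p)$.*

*(a) For any arm with $n\ge2$ units, with probability at least $1-\alpha$,*
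$$\sup_{\|M\|_F\le R}|\Delta_n(M)-\Delta(M)|\lesssim\Big(\log^{7/2}n+\sqrt{\log(1/\alpha)}\Big)\sqrt{\frac{e^\Lambda}n}.$$

*(b) For $n\ge n_0$, there are a distribution and a diagonal $M$ with $\|M\|_F=R$ such that*
$$\mathbb E\Delta_n(M)-\Delta(M)\gtrsim\min\Big\{1,\frac1{1+\Lambda}\sqrt{\frac{e^\Lambda}n}\Big\}.$$

*Both parts also hold for $\Delta_n^-$.*

**Definition 2 (Critical Penalty).** Let $R^*$ solve $\Lambda(R^*,p)=\log n$, and put $c^*=2/R^*$.

Lemma 6 shows that $R^*$ is unique and that
$$c^*=2\Big(\frac\kappa{\log n}\Big)^{3/2}\ \text{ if }p\ge\frac{\log n}{3I_*},\qquad c^*\sim\frac{2e}{p^{3/2}n^{1/p}}\ \text{ if }p=o(\log n).$$

**Theorem 5 (MALTS Has a Sharp Overfitting Threshold).** *Let both arms have $n\to\infty$ units, let $p=p_n$ satisfy $p/\log\log n\to\infty$, and fix $\varepsilon\in(0,1)$. The following hold for all solutions of full MALTS and of diagonal MALTS.*

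1. *If $c\ge(1+\varepsilon)c^*$, then $\Delta_n^{(t)}(\widehat M)-\Delta^{(t)}(\widehat M)\to0$ in probability for $t=0,1$, uniformly over $P_0,P_1$.*
2. *If $0<c\le(1-\varepsilon)c^*$, there are distributions $P_0=P_1$, depending on $n$, under which $Y$ is a fair sign independent of $X$ and $\Delta_n^{(t)}(\widehat M)\to0$ in probability, while $\Delta^{(t)}(\widehat M)=1$.*

**Proof (Theorem 5).** Put $w=\min(p,\log n)$. Lemma 6 gives $\partial\Lambda/\partial\log R\gtrsim\min(p,\Lambda)$. Hence, for $0<\theta\le1/2$,
$$\Lambda(e^{\theta}R^*,p)-\log n\gtrsim\theta w,\qquad\log n-\Lambda(e^{-\theta}R^*,p)\gtrsim\theta w.\tag{3}$$
For the second inequality, note that either $\Lambda$ stays above $\frac12\log n$ on the interval or it drops by at least $\frac12\log n$.

Choose $\theta_n\to0$ with $\theta_nw/\log\log n\to\infty$, and set $R_\pm=e^{\pm\theta_n}R^*$. By (3) and Theorem 4(a), uniformly over distributions,
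$$\sup_{\|M\|_F\le R_-}|\Delta_n(M)-\Delta(M)|=o_P(1).\tag{4}$$
In case 1, (2) gives $\|\widehat M\|_F\le R^*/(1+\varepsilon)\le R_-$ for large $n$, which proves the claim.

In case 2, take the covariate law and the diagonal matrix $M_+$ from Lemma 1(b) at radius $R_+$. Let $Y$ be an independent fair sign, so that $\Delta^{(t)}\equiv1$. Since $Q_i\ge1$, we have $|y_i-\hat y_i|\le2\sum_{l\ne i}k_{il}$. The function $(1+\Lambda)^2e^{-\Lambda}$ decreases for $\Lambda\ge1$, so (3) gives
$$\mathbb E\Delta_n^{(t)}(M_+)\le2n\,\mathbb Ek_{M_+}(X,X')\to0.$$
The minimum in (1) is therefore at most $cR_++o_P(1)\le2(1-\varepsilon)+o_P(1)$.

By (4), the value of (1) is at least $2-o_P(1)$ throughout $\|M\|_F\le R_-$. So with probability tending to one, every minimizer has $\|\widehat M\|_F>R_-$. On that event,
$$\Delta_n^{(0)}(\widehat M)+\Delta_n^{(1)}(\widehat M)\le c(R_+-R_-)+o_P(1)=o_P(1).\qquad\blacksquare$$

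## 6. Conclusion and Discussion

The two losses associated with MALTS have very different sample requirements. In unrestricted dimension, a stretch of norm $R$ needs order $R^2$ units for the pairwise loss and $\exp((\kappa+o(1))R^{2/3})$ units for the objective. A small pairwise gap is therefore no guarantee that the training objective is reliable.

The results have the following limits. The lower bounds are worst-case statements, and those about $\widehat M$ concern global minimizers. Theorem 3(b) is proved for diagonal MALTS. Theorem 3(a) extends to the Hamming component that MALTS uses for discrete covariates, as shown in its proof, while the other theorems concern Mahalanobis distances. Finally, case 2 of Theorem 5 uses the self-weight $W_{ii}$ in (1). It makes no claim about the leave-one-out minimizer or about CATE estimates on a separate sample.

## Appendix A

Let $\sigma_i$ be independent fair signs. For $V\subset\mathbb R^N$, put $Z_V=\sup_{v\in V}|\sum_i\sigma_iv_i|$, and let $\mathcal N$ denote a covering number. We use the following standard facts. For the first three, see Ledoux and Talagrand (1991) and Boucheron et al. (2013).

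- **Contraction.** Applying an $L$-Lipschitz map that fixes $0$ to each coordinate multiplies $\mathbb EZ_V$ by at most $2L$.
- **VC bound.** If $V$ consists of the indicator vectors of a class of VC dimension at most $D\ge1$, then $\mathbb EZ_V\lesssim\sqrt{DN}$.
- **Chaining and concentration.** If $V$ lies in the Euclidean ball of radius $3$, then for $0<a\le1$ and $r\ge1$,
$$\|Z_V\|_{L^r}\lesssim a\sqrt N+\int_a^3\sqrt{\log(2\mathcal N(V,\ell_2,u))}\,du+\sqrt r.$$
- **Sup-norm covers** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). If $V\subset[0,B]^m$ and $0<u\le B$, then
$$\log\mathcal N(V,\ell_\infty,u)\lesssim(1+\mathrm{fat}_V(u/4))\log^2(emB/u),$$
where $\mathrm{fat}_V$ is the fat-shattering dimension.

**Lemma 6 (Properties of the Stretch Exponent).** *Write $\Lambda=\Lambda(R,p)$ and $q_*=\kappa R^{2/3}/(3I_*)$.*

*(i) $\Lambda\ge3I_*q$, with equality when $q=q_*$.*

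*(ii) $\Lambda$ increases continuously from $0$ to $\infty$ with $R$, and $\partial\Lambda/\partial\log R\ge2I_*q\gtrsim\min(p,\Lambda)$.*

*(iii) $\log(1+R)\lesssim1+\Lambda$ and $\min(p,1+R)\lesssim(1+\Lambda)^{3/2}$.*

*(iv) There is $b>0$ such that $b+\sum_{j=1}^pI(b/a_j)\le\Lambda$ whenever $a_j\ge0$ and $\sum_ja_j^2\le R^2$.*

*(v) The formulas after Definition 2 hold.*

**Proof (Lemma 6).** Put $\psi(u)=I(u^{-1/2})$ for $u\ge0$. This $C^1$ function vanishes on $[0,1/2]$. For $u>1/2$,
$$\psi(u)=\log(2u)-\tfrac12\log(4u-1),\qquad\psi''(u)=\frac8{(4u-1)^2}-\frac1{u^2}.$$
So $\psi$ is nondecreasing, convex up to $u_1=(4-2\sqrt2)^{-1}$, and strictly concave afterwards.

The function $u\psi'-\psi$ has derivative $u\psi''$ and tends to $-\infty$. It therefore has exactly one zero $u_*>1/2$, this zero exceeds $u_1$, and the function is negative beyond it. Thus $u_*=s_*^{-2}$ uniquely maximizes $\psi(u)/u$, and $-s_*I'(s_*)=2I_*$.

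The function $I$ is convex. On $(0,\sqrt2]$, both $-I'(s)$ and $-sI'(s)=(4-2s^2)/(4-s^2)$ are strictly decreasing. The minimizer $s_0$ in Definition 1 satisfies
$$-I'(s_0)=R/q^{3/2}\ge R/q_*^{3/2}=2I_*/s_*.$$
Hence $s_0\le s_*$, with equality when $q=q_*$, and
$$\Lambda=q\big(I(s_0)-s_0I'(s_0)\big).\tag{5}$$
This proves (i).

Where $q=q_*$, we have $\partial\Lambda/\partial\log R=\frac23\Lambda=2I_*q$. Where $q=p$, differentiating the minimum gives $\partial\Lambda/\partial\log R=-ps_0I'(s_0)\ge2I_*p$. This proves (ii). The first part of (iii) follows by integrating (ii) over the range $q_*\ge1$, and the second follows from (i).

For (iv), take $b=Rs_0/\sqrt q$ and $u_0=s_0^{-2}\ge u_*$. Let $\beta_0+\beta_1u$ be the tangent to $\psi$ at $u_0$. Then $\beta_0,\beta_1\ge0$, and $\beta_0=0$ if $q<p$. The tangent lies above $\psi$ on $[u_1,\infty)$ by concavity. It also lies above $\psi$ on $[0,u_1]$, because it does so at both endpoints and $\psi$ is convex there. Since $R^2/b^2=qu_0$ and $p\beta_0=q\beta_0$,
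$$\sum_j\psi(a_j^2/b^2)\le p\beta_0+\beta_1qu_0=qI(s_0).$$
Adding $b$ gives (iv).

For (v), the first formula follows from (i). If $p=o(\log n)$, then $q=p$ at $R^*$, and (5) forces $s_0\to0$ with $(\log n)/p=1-\log s_0+o(1)$. Hence $R^*=-p^{3/2}I'(s_0)\sim p^{3/2}/s_0\sim p^{3/2}n^{1/p}/e$. $\blacksquare$

**Proof (Lemma 1).** (a) After a rotation, $d_M(x,x')^2=\sum_ja_j^2(x^{(j)}-x'^{(j)})^2$, where the $a_j$ are the singular values of $M$. Take $b$ from Lemma 6(iv), and put $v_j=\max(a_j^2/b,\,b/2)$. The inequality $d\le b/2+d^2/(2b)$ gives
$$\exp\Big(-\tfrac12\sum_jv_j(x^{(j)}-x'^{(j)})^2\Big)\le e^{b/2}k_M(x,x').$$
Let $G$ and $G_0$ be the densities of $N(0,\operatorname{diag}(v_j))$ and $N(0,\frac b2\mathrm{Id})$. For weights $w_i\ge0$, put $\hat w(\xi)=\sum_iw_ie^{\mathrm i\langle\xi,x_i\rangle}$. Gaussian integration gives
$$\int\hat w\,G_0=\sum_iw_ie^{-b\|x_i\|^2/4}\ge e^{-b/4}\sum_iw_i,\qquad\int|\hat w|^2G\le e^{b/2}\sum_{i,l}w_iw_lk_{il},$$
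$$\int\frac{G_0^2}G=\prod_j\frac{v_j}{\sqrt{(b/2)(2v_j-b/2)}}=\exp\sum_jI(b/a_j).$$
By Cauchy–Schwarz and Lemma 6(iv),
$$\Big(\sum_iw_i\Big)^2\le e^\Lambda\sum_{i,l}w_iw_lk_{il}\le e^\Lambda\sum_iw_i^2Q_i.$$
Taking $w_i=1/Q_i$ proves (a).

(b) If $q<1$, then $\Lambda<3I_*$ and the claim is trivial. Otherwise let $j=\lfloor q\rfloor$ and $r=R/\sqrt j$. Let $X$ be uniform on the unit ball of the first $j$ coordinates, and let $M$ be $r$ times the projection onto them. Then
$$L:=\min_s\{rs+jI(s)\}\ge(j/q)\Lambda\ge\Lambda-3I_*\ge0,$$
because $j<q$ implies $\Lambda=3I_*q$.

Two unit balls with centers at distance $s$ intersect inside a ball of radius $\sqrt{1-s^2/4}$. So, for $s\le\sqrt2$, the density of $\|X-X'\|$ is at most $js^{j-1}(1-s^2/4)^{j/2}\le je^{-(j-1)I(s)}$. This bound is nondecreasing in $s$, and $s\le\sqrt2e^{-I(s)}$. Therefore
$$\mathbb P(\|X-X'\|\le s)\le\sqrt2\,je^{-jI(s)},$$
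which also holds trivially for $s>\sqrt2$. It follows that
$$\mathbb Ek_M(X,X')=\int_0^\infty e^{-u}\,\mathbb P(r\|X-X'\|\le u)\,du\le\sqrt2\,j\int_0^\infty e^{-\max(u,L)}du=\sqrt2\,j(1+L)e^{-L}.$$
Since $j\lesssim\Lambda$ and $(1+L)e^{-L}$ is decreasing, this proves (b). $\blacksquare$

**Proof (Theorem 2).** Fix an arm, and adjoin the new point as $x_0=X$. If $X$ had the covariate law of this arm, exchangeability and Lemma 1(a) would give $\mathbb EQ_0^{-1}\le e^\Lambda/(n_t+1)$. By overlap, the actual law of $X$ is at most $\eta^{-1}$ times that law. So
$$\mathbb EQ_0^{-1}\le\zeta:=\frac{e^\Lambda}{\eta(n_t+1)}.$$

Put $y_0=\mu_t(X)$ and $\tilde\mu=\sum_{l\ge0}W_{0l}y_l$. Then $\mathbb E|\hat\mu_t(X)-\tilde\mu|\le2\,\mathbb EQ_0^{-1}\le2\sqrt\zeta$. Given the covariates, the variance of $\tilde\mu$ is at most $\sum_lW_{0l}^2\le Q_0^{-1}$, which contributes at most $\sqrt\zeta$ to the mean absolute error.

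The conditional bias is at most $\delta(\bar d)$, where
$$\bar d=\sum_lW_{0l}\,d_M(X,x_l)=\sum_lW_{0l}\log\frac1{W_{0l}}-\log Q_0\le\log\frac{n_t+1}{Q_0}.$$
Jensen's inequality gives $\mathbb E\delta(\bar d)\le\delta(\Lambda+\log(1/\eta))$. Summing over the arms finishes the proof. $\blacksquare$

**Lemma 7 (Used for Theorems 3 and 4).** *Let $\|z_i\|\le2$ and $|a_i|\le2$ for $i\le N$. Then*
$$\mathbb E\sup_{\|M\|_F\le R}\Big|\sum_i\sigma_i\|Mz_i\|\Big|\lesssim R\sqrt N,\qquad\mathbb E\sup_{M\in\mathbb R^{p\times p}}\Big|\sum_i\sigma_ia_ie^{-\|Mz_i\|}\Big|\lesssim\sqrt{pN}.$$

**Proof (Lemma 7).** Let $g$ be a standard Gaussian vector. Then $\|Mz\|=\sqrt{\pi/2}\,\mathbb E|\langle M^\top g,z\rangle|$ and $\mathbb E\|M^\top g\|\le\|M\|_F$. So the first supremum is at most
$$\sqrt{\pi/2}\,R\sup_{\|w\|\le1}\Big|\sum_i\sigma_i|\langle w,z_i\rangle|\Big|.$$
Contraction and $\mathbb E\|\sum_i\sigma_iz_i\|\le2\sqrt N$ give the first bound.

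For the second, let $E$ be standard exponential. The characteristic function of $\log E$ divided by that of $-\log|g_1|$ is
$$H(\xi)=\sqrt\pi\,2^{\mathrm i\xi/2}\,\frac{\Gamma(1+\mathrm i\xi)}{\Gamma((1-\mathrm i\xi)/2)}.$$
This function is analytic for $|\operatorname{Im}\xi|<1$. By Stirling's formula, on $|\operatorname{Im}\xi|\le1/2$ it is bounded by a polynomial times $e^{-\pi|\operatorname{Re}\xi|/4}$. By Cauchy's estimates it is a Schwartz function on $\mathbb R$, so $H(\xi)=\int e^{\mathrm i\xi v}f(v)\,dv$ for a fixed $f\in L^1(\mathbb R)$.

The law of $\log E$ is then the convolution of $f$ with the law of $-\log|g_1|$. Evaluating both on $[\log\|Mz\|,\infty)$ gives
$$e^{-\|Mz\|}=\int f(v)\,\mathbb P\big(|\langle M^\top g,z\rangle|\le e^v\big)\,dv.\tag{6}$$
This includes the case $Mz=0$, since $\int f=1$. Thus the second supremum is at most $\|f\|_1\sup_S|\sum_i\sigma_ia_i\mathbf 1_S(z_i)|$, where $S$ ranges over slabs in $\mathbb R^p$. Slabs have VC dimension $O(p)$, so contraction and the VC bound apply. $\blacksquare$

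**Proof (Theorem 3(a)).** The statistic $L_{emp}$ differs by at most $2/n$ from the corresponding U-statistic. The U-statistic is an average, over permutations, of means of $N=\lfloor n/2\rfloor$ independent pairs. By Jensen's inequality and symmetrization, as in Cao et al. (2016),
$$\mathbb E\sup_M|L_{emp}-L_{pop}|\le\frac2n+\frac2N\,\mathbb E\sup_M\Big|\sum_{i\le N}\sigma_ia_ie^{-\|Mz_i\|}\Big|,$$
where $z_i=x_i-x_{i+N}$ and $a_i=|y_i-y_{i+N}|$.

The last expectation is $O(\sqrt{pN})$ by Lemma 7. It is also $O((1+R)\sqrt N)$, by Lemma 7 and contraction with the maps $u\mapsto a_i(e^{-|u|}-1)$. Changing one unit changes $\sup_M|L_{emp}-L_{pop}|$ by at most $4/n$, so McDiarmid's inequality finishes the proof.

The argument also covers integer-coded discrete covariates. These add $\langle m,h\rangle$ to the distance, where $m\ge0$, $\|m\|\le R$, and the mismatch vector $h$ has norm at most $2$. The first bound of Lemma 7 gains $O(R\sqrt N)$. In the second, the identity $e^{-\langle m,h\rangle}=\mathbb P(\langle m,h\rangle\le E)$ and (6) replace slabs by intersections of three halfspaces, which still have VC dimension $O(p)$. $\blacksquare$

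**Proof (Theorem 3(b)).** We use the control arm to fix the norm of the stretch, and let noise in the treated arm choose its direction.

Choose a small absolute $\epsilon>0$, and then a large absolute integer $d_0$. Put $d=\lfloor\min(p,c^{-2},n)/d_0\rfloor$. If $d<d_0$, the claimed rate is $O(n^{-1/2})$. In that case take $X=0$ and $Y\sim\mathrm{Bernoulli}(1/4)$. Then $L_{emp}=2\bar y(1-\bar y)$, and the central limit theorem gives the claim.

Now suppose $d\ge d_0$. Below, $o(\cdot)$ refers to $\min(d,n/d)\to\infty$ with $\epsilon$ fixed, and these terms are made small by the choice of $d_0$. We have $d+1\le p$ and $\lambda:=100c\sqrt{d+1}\le1$. We use only the first $d+1$ coordinates, so a minimizer vanishes on the others. Multiplying the covariates described below by $\lambda$ and writing $m=\lambda\operatorname{diag}(M)$ reduces the problem to those covariates with penalty $u/100$, where $u=\|m\|/\sqrt{d+1}$.

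*The distributions.* In arm $0$, $(X,Y)$ equals $(0,0)$ or $((1,\dots,1)/\sqrt{d+1},\,1)$ with equal probabilities. In arm $1$, $X=e_j$ with probability $\pi_j=\epsilon/d$ for $1\le j\le d$, and $X=e_0:=0$ with probability $\pi_0=1-\epsilon$. The outcome in arm $1$ is Bernoulli$(\epsilon)$, independent of $X$.

*A likely event.* In arm $1$, let $\hat\pi_j$ be the empirical frequency of $e_j$, and put
$$\xi_j=\frac1n\sum_{i:\,x_i=e_j}(y_i-\epsilon),\qquad h=\epsilon\sqrt{d/n}.$$
With probability at least $0.9$, all of the following hold:

- The two frequencies in arm $0$ are $\frac12+o(1)$, and the fraction of arm $1$ different from $(0,0)$ is at most $3\epsilon$.
- $|\xi_0|+|\sum_{j\ge1}\xi_j|\le\epsilon h$.
- $\sum_{j\ge1}\xi_j^2\le100h^2/d$ and $\sum_{j\ge0}|\hat\pi_j-\pi_j|\le200h/\sqrt\epsilon$.
- $\sum_{j\ge1}\xi_j^+\ge h/4$.

The first two items follow from Chebyshev's inequality, and the third from Markov's. For the fourth, $\xi_j$ has variance $(1-\epsilon)h^2/d^2$ when $j\ge1$. The central limit theorem and uniform integrability give $\mathbb E\sum_{j\ge1}\xi_j^+=(1+o(1))h\sqrt{(1-\epsilon)/(2\pi)}$. By bounded differences, this sum has variance at most $1/n=o(h^2)$.

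We work on this event. In particular, $\sum_{j\ge0}|\xi_j|\le11h$.

*The norm of a minimizer.* The loss of arm $0$ depends on $m$ only through $u$, and it equals $(1+e^u)^{-1}+o(1)$ uniformly in $u$. Stretching only coordinate $d+1$, with $u=4$, gives a total objective of at most
$$0.04+(1+e^4)^{-1}+6\epsilon+o(1)<0.1.$$
Hence every minimizer $\hat m$ has $1\le u\le10$.

*Two expansions.* Write $k_{jl}$ for the kernel between $e_j$ and $e_l$, and put $F(m)=\sum_{j=0}^dk_{0j}\xi_j$. We claim that, uniformly over $u\le10$,
$$\Delta_n^{(1)}(m)=D+F(m)+O(\sqrt\epsilon\,h),\qquad L^{(1)}_{emp}(m)-L^{(1)}_{pop}(m)=2F(m)+O(\sqrt\epsilon\,h),\tag{7}$$
where $D$ does not depend on $m$.

For $y\in\{0,1\}$ and $a\in[0,1]$, we have $|y-a|=y+(1-2y)a$. Put $\bar Q_j=\sum_lk_{jl}\hat\pi_l$ and $\omega_j=n^{-1}\sum_{i:\,x_i=e_j}(1-2y_i)$, so that $|\omega_j|\le\hat\pi_j$. Then
$$\Delta_n^{(1)}(m)=D+\sum_{j,l=0}^d\frac{\omega_jk_{jl}}{\bar Q_j}\,\xi_l.$$
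We split this sum into three parts.

- The terms with $j=0$ give $F(m)+O(\epsilon h)$, because $\omega_0$ and $\bar Q_0$ are $1+O(\epsilon)$.
- For $j\ge1$ and $l\ne j$, diagonality gives $k_{jl}\le k_{0j}\le2\bar Q_j$. These terms total $O(\epsilon h)$.
- For $l=j\ge1$, put $\theta_j=\hat\pi_j/\bar Q_j\le\min(1,2\hat\pi_je^{|m_j|})$. Only $O(d/\log^2d)$ indices have $|m_j|>\frac12\log d$, and the others contribute at most $2\sqrt d$ to $\sum_j\theta_j$. So $\sum_j\theta_j^2=o(d)$, and Cauchy–Schwarz bounds these terms by $o(h)$.

This proves the first expansion.

For the second, let $a_j=\epsilon\hat\pi_j+\xi_j$ and $b_j=(1-\epsilon)\hat\pi_j-\xi_j$ be the frequencies of $(e_j,1)$ and $(e_j,0)$. Then
$$\begin{aligned}\tfrac12\big(L^{(1)}_{emp}-L^{(1)}_{pop}\big)&=\sum_{j,l}k_{jl}(a_j-\epsilon\pi_j)b_l+\epsilon\sum_{j,l}k_{jl}\pi_j\big(b_l-(1-\epsilon)\pi_l\big)\\&=\sum_j\xi_j\sum_lk_{jl}b_l+O(\sqrt\epsilon\,h).\end{aligned}$$
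Since $\sum_lk_{jl}b_l=k_{0j}+O(\epsilon)$, the claim (7) follows.

*Comparison.* Set $m_j'=\mathbf 1\{\xi_j>0\}$ for $1\le j\le d$. Since $\|\hat m\|^2\ge d+1$, we can choose $m'_{d+1}$ so that $\|m'\|=\|\hat m\|$. The penalty and the loss of arm $0$ are exactly equal at $m'$ and $\hat m$. Hence $\Delta_n^{(1)}(\hat m)\le\Delta_n^{(1)}(m')$, and (7) gives
$$F(\hat m)\le F(m')+O(\sqrt\epsilon\,h)\le-\frac{1-e^{-1}}4h+O(\sqrt\epsilon\,h).$$
For small $\epsilon$, the second expansion in (7) now gives $L^{(1)}_{pop}(\hat m)-L^{(1)}_{emp}(\hat m)\ge h/5$, which is the claimed order.

The example can be given the full support that Parikh et al. assume. Mix each $P_t$ with a full-support law of weight $n^{-2}$. Under the natural coupling, the sample changes with probability at most $2/n$, and $L_{pop}$ changes by $O(n^{-2})$ uniformly in $M$. $\blacksquare$

**Proof (Theorem 4(a)).** We may assume $\Lambda\le\log n$, since the deviation is at most $2$. All suprema are over $\|M\|_F\le R$. We compare a sample with a random half of itself, as in classical symmetrization, and then sum over dyadic sample sizes. This lets us apply Lemma 1 to empirical denominators, so no lower bound on a density is needed.

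*Halving.* Fix $N=2n$ units. Take independent signs $\sigma_1,\dots,\sigma_n$ and put $\sigma_{l+n}=-\sigma_l$. Let $\hat y_i$ be the fitted values from all $N$ units. Let $\hat y_i^\sigma$ and $\Delta^\sigma$ be the fitted values and the objective from the half $\{l:\sigma_l=1\}$. The identity $\hat y_i^\sigma\sum_l(1+\sigma_l)W_{il}=\sum_l(1+\sigma_l)W_{il}y_l$ gives
$$\hat y_i^\sigma-\hat y_i=\sum_l\sigma_lW_{il}y_l-\hat y_i^\sigma\sum_l\sigma_lW_{il}.$$

Let $V\subset\mathbb R^N$ consist of the following vectors, for all $M$ and all $i\le N$:
$$\big(k_{il}/\sqrt{Q_i}\big)_l,\qquad\big(k_{il}y_l/\sqrt{Q_i}\big)_l,\qquad\big(|y_l-\hat y_l|/\sqrt N\big)_l.$$
Their Euclidean norms are at most $1$, $1$ and $2$. Put $Z=\sup_{v\in V}|\langle\sigma,v\rangle|$. Since $|\hat y_i^\sigma|\le1$, we have $|\hat y_i^\sigma-\hat y_i|\le2Z/\sqrt{Q_i}$. By Cauchy–Schwarz and Lemma 1(a),
$$|\Delta^\sigma-\Delta_N|\le\frac2N\sum_i|\hat y_i^\sigma-\hat y_i|+\Big|\frac1N\sum_i\sigma_i|y_i-\hat y_i|\Big|\le5Z\sqrt{\frac{e^\Lambda}N}.\tag{8}$$

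*Bounding $Z$.* Let $\mathcal D\subset[0,2R]^{N^2}$ be the set of arrays $(d_M(x_i,x_l))_{i,l}$. Put $A=\min(p,1+R)$ and $\ell_N=\log(eN(1+R))$.

If $m$ coordinates of $\mathcal D$ are shattered with margin $u$, the first expectation in Lemma 7 for those coordinates is at least $mu$. So $\mathrm{fat}_{\mathcal D}(u)\lesssim R^2/u^2$. A volumetric cover of the Frobenius ball also gives $\log\mathcal N(\mathcal D,\ell_\infty,u)\le p^2\log(1+4R/u)$. Using the better of the two resulting bounds,
$$\log\mathcal N(\mathcal D,\ell_\infty,u)\lesssim A^2\ell_N^2/u^2\qquad\big(\tfrac13N^{-1/2}\le u\le3\big).$$

Each of the $2N+1$ maps from an array to a vector of $V$ is $\frac32$-Lipschitz from $\ell_\infty$ to $\ell_2$ on the convex set of nonnegative arrays. To check this, differentiate in a direction $h$ with $\|h\|_\infty\le1$. The derivative of $k_{il}/\sqrt{Q_i}$ is that quantity times $-h_{il}+\frac12\sum_jW_{ij}h_{ij}$. The derivative of $\hat y_i$ is minus the covariance of $h_{i\cdot}$ and $y$ under the weights $W_{i\cdot}$, so it is at most $1$ in absolute value.

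Apply the chaining bound with $a=N^{-1/2}$ to the image of $V$ under the $\sqrt2$-Lipschitz map $v\mapsto(v_l-v_{l+n})_{l\le n}$. This gives, for $r\ge1$,
$$\|Z\|_{L^r}\lesssim A\ell_N^2+\sqrt r.\tag{9}$$

*Summation.* Extend the sample to an infinite i.i.d. sequence. By exchangeability, $\sup_M|\Delta_n-\Delta_{2n}|$ has the same law as $\sup_M|\Delta^\sigma-\Delta_{2n}|$.

For fixed $M$, we have $\Delta_N(M)\to\Delta(M)$ almost surely. Indeed, the averaged numerators and denominators converge uniformly on the compact unit ball, by the strong law and equicontinuity, and the denominators are at least $e^{-2R}$. Using a countable dense set of matrices and continuity in $M$, we get almost surely
$$\sup_M|\Delta_n-\Delta|\le\sum_{j\ge0}\sup_M|\Delta_{2^jn}-\Delta_{2^{j+1}n}|.$$
By (8), (9) and Minkowski's inequality, the left side has $L^r$ norm
$$O\Big((A\ell_n^2+\sqrt r)\sqrt{e^\Lambda/n}\Big).$$
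Lemma 6(iii) and $\Lambda\le\log n$ give $A\ell_n^2\lesssim\log^{7/2}n$. Markov's inequality with $r=\max(1,\log(1/\alpha))$ proves the bound.

Finally, the residual $y_i-\hat y_i$ is $1-1/Q_i$ times the leave-one-out residual. By Lemma 1(a),
$$0\le\Delta_n^--\Delta_n\le2e^\Lambda/n,\tag{10}$$
so the bound also holds for $\Delta_n^-$. $\blacksquare$

**Proof (Theorem 4(b)).** Take $M$ and the covariate law from Lemma 1(b), and put $\bar k=\mathbb Ek_M(X,X')$. For a small absolute $\epsilon>0$, let
$$N=\max\big\{1,\lfloor\min(\epsilon n,\,1/(4\bar k))\rfloor\big\}.$$

There are points $z_1,\dots,z_N$ in the unit ball with $\sum_{b\ne a}k_M(z_a,z_b)\le1$ for every $a$. This is trivial if $N=1$. Otherwise draw $2N$ independent points. Their average off-diagonal row sum has mean at most $2N\bar k\le1/2$. So in some realization at least $N$ rows have sum at most $1$, and we keep $N$ of the corresponding points.

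Now let $X$ be uniform on $z_1,\dots,z_N$. Independently, let $Y$ equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Then $\Delta(M)=\frac12$. For $|a|\le1$, we have $|Y-a|=|Y|+|a|\mathbf 1\{Y=0\}-Ya$. Therefore
$$\mathbb E\Delta_n(M)-\Delta(M)=\frac12\,\mathbb E\Big|\sum_{l\ne1}W_{1l}y_l\Big|-\frac12\,\mathbb EW_{11}.$$

Let $B\sim\mathrm{Binomial}(n-1,1/N)$ count the other units that draw the same $z_a$ as unit $1$. Then $\mathbb EW_{11}\le\mathbb E(1+B)^{-1}\le N/n$, and $\mathbb EQ_1\le1+2n/N\le3n/N$.

For $n\ge n_0$ we have $n/N\ge1/\epsilon$. By the Chebyshev and Markov inequalities, the events $B\ge n/(2N)$ and $Q_1\le12n/N$ hold together with probability at least $1/2$. On that event,
$$\sum_{l\ne1}W_{1l}^2\ge B/Q_1^2\gtrsim N/n.$$
Each $y_l$ is distributed as the average of two independent fair signs. Khintchine's inequality, conditional on the covariates, thus gives $\mathbb E|\sum_{l\ne1}W_{1l}y_l|\gtrsim\sqrt{N/n}$.

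For small $\epsilon$ this term dominates $N/n$, so $\mathbb E\Delta_n(M)-\Delta(M)\gtrsim\sqrt{N/n}$. Since $N\gtrsim\min\{n,e^\Lambda/(1+\Lambda)^2\}$, the claim follows. By (10), it also holds for $\Delta_n^-$. $\blacksquare$
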